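\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\GG}{\mathbb G}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\IN}{\mathrm{in}}
\newcommand{\OUT}{\mathrm{out}}

\title{Zero-Error Computation through a Bidirectional Relay with Unrestricted Inputs: Single-Letter for Full Support, Uncomputable in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two nodes observe correlated sources $X$ and $Y$ and send one message each to a relay. After one broadcast by the relay, both must recover $f(X,Y)$ with zero error. We study the region of expected rates in the unrestricted input model of Ravi and Dey. We determine this region in single-letter form for every function when $p_{XY}$ has full support. More generally, we give a graph condition on $f$ and the support which is necessary and sufficient for our formula to hold for all distributions with that support. We then show that no algorithm approximates the region when the finite alphabets and the support are arbitrary, even for Boolean $f$. Hence the general problem has no single-letter characterization with computable cardinality bounds.
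\end{abstract}

\section{Introduction}

A relay that helps two terminals compute a function need not forward all their data, but how much it can save depends on how much it is told. We study this trade-off in the network of Ravi and Dey \cite{RD15}. Nodes A and B hold i.i.d.\ copies of $X$ and $Y$. They describe them to a relay C at rates $R_A$ and $R_B$, and C answers with one broadcast at rate $R_C$. Both nodes must then output $Z=f(X,Y)$ without error.

Zero-error coding with side information goes back to Witsenhausen \cite{Wit}. Alon and Orlitsky \cite{AO} introduced \emph{unrestricted inputs}, where the decoder must be correct at every position whose source pair lies in the support, whatever the other positions contain. Under this requirement the optimal rate is a single-letter quantity, the graph entropy. The same requirement gives a single-letter region for distributed source coding \cite{KTRR}, and single-letter bounds for computing through a one-way relay \cite{Sha}.

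For the bidirectional relay, \cite[Theorem 1]{RD15} states a multi-letter formula, an inner bound and an outer bound, and asserts that the bounds meet when both confusability graphs are complete. Its converse uses an OR product that has too many edges (see Example~\ref{ex:and}). The journal version \cite{RD19} uses the correct graphs in the multi-letter formula and gives a larger inner bound. It also shows that a relay which knows both sources needs rate $\max\{H(Z|X),H(Z|Y)\}$. From this it obtains the rate region when the support is full and $f$ is one-to-one in each argument, which amounts to exchanging $X$ and $Y$. To our knowledge these are the best results on the problem.

We prove two theorems. The first gives the region for \emph{every} function under full support, and identifies exactly the pairs of a function and a support for which the same formula is always valid. The second shows that the general case cannot be solved in this form: with unrestricted inputs, and with the alphabets as part of the instance, no algorithm approximates the region.

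Our formula combines two copies of the helper trade-off of Wyner \cite{Wyn} and Ahlswede and K\"orner \cite{AK}, and its converse uses their auxiliary variable. The second theorem rests on the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}. Undecidability is known for network coding \cite{Li} and for the capacities of several noisy networks; see \cite{Wyd} and the work surveyed there. Here the network has three nodes and noiseless links. Our reduction makes it profitable to pair different positions of a block, as happens in Feige's counterexample for parallel repetition \cite{Fei}. It coordinates the encoders through a common part of the sources, as in \cite{WKA}.

Section~\ref{sec:def} gives the model and the definitions, and Section~\ref{sec:res} states the theorems. Proofs and examples are in Section~\ref{sec:proofs}, and Section~\ref{sec:con} concludes.

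\section{Problem formulation and some definitions}\label{sec:def}

\subsection{Problem formulation}

The pairs $(X_i,Y_i)$ are i.i.d.\ with law $p_{XY}$ on a finite set $\cX\times\cY$, and $Z_i=f(X_i,Y_i)$. Every symbol has positive marginal probability, and $S$ denotes the support of $p_{XY}$. A scheme of length $n$ has prefix-free messages
\[
M_A=\phi_A(X^n),\qquad M_B=\phi_B(Y^n),\qquad M_C=\phi_C(M_A,M_B),
\]
and decoders $\psi_A(X^n,M_C)$ and $\psi_B(Y^n,M_C)$. As in \cite{RD15}, it is a \emph{zero-error scheme} if for all $(x^n,y^n)\in\cX^n\times\cY^n$, and all $i$ with $(x_i,y_i)\in S$, both decoders output $f(x_i,y_i)$ at position $i$. For full support this just says that the error probability is zero. The rates are the expected message lengths divided by $n$. The region $\cR(f,X,Y)$ is the closure of the set of triples that dominate the rates of some zero-error scheme.

Logarithms are binary, $h_2$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. We often use the following form of Fano's inequality. If two random sequences of length $n$ over an alphabet of size $\Lambda$ differ in an expected fraction at most $\delta\le1/2$ of the positions, their entropies differ by at most
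\begin{equation}\label{eq:fano}
n\bigl(h_2(\delta)+\delta\log\Lambda\bigr).
\end{equation}

\subsection{Graph theoretic definitions}

In the confusability graph $G^f_{X|Y}$ on $\cX$, the symbols $x,x'$ are adjacent if some $y$ has $(x,y),(x',y)\in S$ and $f(x,y)\ne f(x',y)$. The graph $G^f_{Y|X}$ on $\cY$ is defined symmetrically. Thus B can decode position $i$ once it knows an independent set that contains $x_i$, and likewise for A.

A finite random variable $U$ is \emph{admissible for $X$} if $U-X-Y$ is a Markov chain and each set $\{x:p(u|x)>0\}$ is independent in $G^f_{X|Y}$. Admissibility for $Y$ is defined symmetrically.

\begin{definition}
A \emph{crossing} consists of two points $(x,y),(x',y')\in S$ with $f(x,y)\neq f(x',y')$ and $(x,y'),(x',y)\notin S$. The pair $(f,S)$ is \emph{regular} if, in every crossing, $x,x'$ are adjacent in $G^f_{X|Y}$ and $y,y'$ are adjacent in $G^f_{Y|X}$.
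\end{definition}

\section{Summary of results}\label{sec:res}

\subsection{Characterization of $\cR(f,X,Y)$ for regular pairs}

Let $\cR^*$ be the set of triples that satisfy
\begin{equation}\label{eq:region}
R_A\ge I(X;U),\qquad R_B\ge I(Y;V),\qquad R_C\ge\max\{H(Z|U),H(Z|V)\}
\end{equation}
for some $U$ admissible for $X$ and some $V$ admissible for $Y$, taking at most $|\cX|+1$ and $|\cY|+1$ values respectively.

\begin{theorem}\label{thm:region}
\begin{enumerate}[(i)]
\item If $(f,S)$ is regular, then $\cR(f,X,Y)=\cR^*$.
\item In particular, $\cR(f,X,Y)=\cR^*$ for every $f$ if $p_{XY}$ has full support, or more generally if the sets $\{y:(x,y)\in S\}$ are nested.
\item If both confusability graphs are complete, then for any support $\cR(f,X,Y)$ is given by $R_A\ge H(X)$, $R_B\ge H(Y)$ and $R_C\ge\max\{H(Z|X),H(Z|Y)\}$.
\item If $(f,S)$ is not regular, then $\cR(f,X,Y)\ne\cR^*$ for some distribution with support $S$.
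\end{enumerate}
\end{theorem}

\subsection{Uncomputability of $\cR(f,X,Y)$ for general supports}

An \emph{instance} consists of finite alphabets, a function $f:\cX\times\cY\to\{0,1\}$ and a rational distribution $p_{XY}$. A \emph{finite-letter formula} for an instance specifies an integer $k$, finitely many auxiliary variables with given finite alphabets, and a condition. The condition is built with ``and'' and ``or'' from finitely many non-strict linear inequalities, with rational coefficients, in the rates and in the probabilities and joint entropies of the symbols of $X^k,Y^k,Z^k$ and the auxiliaries. The formula describes the triples for which some conditional law of the auxiliaries given $(X^k,Y^k)$ satisfies the condition. Markov chains and support constraints can be written in this way, so $\cR^*$ is an example with $k=1$.

\begin{theorem}\label{thm:uncomp}
For the unrestricted input model of Section~\ref{sec:def}, there is no algorithm for any of the following tasks.
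\begin{enumerate}[(i)]
\item Given an instance and a rational triple $r$, halt if and only if $r\notin\cR(f,X,Y)$.
\item Given an instance, a rational triple $r$ and a rational $\delta>0$, compute the distance from $r$ to $\cR(f,X,Y)$ to within $\delta$.
\item Given an instance, output a finite-letter formula that describes $\cR(f,X,Y)$.
\end{enumerate}
\end{theorem}

\section{Proofs of the results}\label{sec:proofs}

We begin with two lemmas that serve both theorems. For a message $m$ of A, put $\Pi^A_i(m)=\{x_i:\phi_A(x^n)=m\}$. Define $\Pi^B_i$ in the same way.

\begin{lemma}\label{lem:proj}
In a zero-error scheme, every $\Pi^A_i(m)$ is independent in $G^f_{X|Y}$, and every $\Pi^B_i(m)$ is independent in $G^f_{Y|X}$.
\end{lemma}
\begin{IEEEproof}
Suppose $\phi_A(x^n)=\phi_A(x'^n)$ and $y$ witnesses an edge between $x_i$ and $x_i'$. Take any $y^n$ with $y_i=y$. Node B has the same view on $(x^n,y^n)$ and $(x'^n,y^n)$, so it errs on one of them. The second claim is symmetric.
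\end{IEEEproof}

The next lemma adapts \cite[Theorem 1]{RD19}, with the uplink messages as side information.

\begin{lemma}\label{lem:hash}
Let $K_A=c_A(X^n)$, $K_B=c_B(Y^n)$ and $K=c_C(K_A,K_B)$. Suppose that, on all inputs, each node can meet the zero-error requirement from its own input and $K$. Then
\[
\tfrac1n\bigl(H(K_A),\,H(K_B),\,\max\{H(K|K_A),H(K|K_B)\}\bigr)\in\cR(f,X,Y).
\]
\end{lemma}
\begin{IEEEproof}
Let $r$ be the maximum and let $\delta>0$. Over $L$ blocks, A and B send $K_A^L$ and $K_B^L$ with Huffman codes. Node A lists the sequences $k^L$ with $\Pr(k^L|K_A^L)\ge2^{-L(r+\delta)}$, and B makes its list from $K_B^L$. Each list has at most $2^{L(r+\delta)}$ entries, and contains $K^L$ with probability tending to one. The relay knows both lists.

Fix a hash function with $\lceil L(r+2\delta)\rceil$ output bits. If $K^L$ lies in both lists and no other entry of either list has the same hash, the relay sends $0$ followed by the hash. Otherwise it sends $1$ followed by a fixed-length description of $K^L$. Both nodes recover $K^L$ on every input. For a random hash function the second case has probability tending to zero, so the same holds for some fixed choice. Let $L\to\infty$ and then $\delta\to0$.
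\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:region}}

\emph{Part (i), converse.} We claim that $(M_A,M_C)$ determines $Z^n$ almost surely. Otherwise two inputs $(x^n,y^n)$ and $(x'^n,y'^n)$ of positive probability give the same $(M_A,M_C)$, while $f(x_i,y_i)\ne f(x_i',y_i')$ for some $i$. By Lemma~\ref{lem:proj}, $x_i$ and $x_i'$ are not adjacent. Since $\phi_A(x^n)=\phi_A(x'^n)$, the input $(x^n,y'^n)$ gives the same $M_C$ as well. If $(x_i,y_i')\in S$, the correctness of $\psi_A$ gives $f(x_i,y_i)=f(x_i,y_i')$, and non-adjacency gives $f(x_i,y_i')=f(x_i',y_i')$. This is impossible, so $(x_i,y_i')\notin S$. In the same way $(x_i',y_i)\notin S$. We have found a crossing that violates regularity, which proves the claim.

Put $U_i=(M_A,X^{i-1})$. Given $X^{i-1}$, the sequence $Y^{i-1}$ is independent of $(M_A,X_i,Y_i)$. Hence
\begin{align*}
nR_A&\ge H(M_A)=\sum_i I(X_i;U_i),\\
nR_C&\ge H(M_C|M_A)\ge H(Z^n|M_A)\ge\sum_iH(Z_i|M_A,X^{i-1},Y^{i-1})=\sum_iH(Z_i|U_i).
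\end{align*}
Let $J$ be independent and uniform on $[n]$, and put $U=(U_J,J)$. Then $U-X_J-Y_J$ is a Markov chain, and $U$ is admissible by Lemma~\ref{lem:proj}. We obtain $R_A\ge I(X;U)$ and $R_C\ge H(Z|U)$.

Now keep the laws $p_{X|U=u}$ and vary their weights so as to minimize $H(Z|U)$ while preserving $p_X$ and $H(X|U)$. This linear program has $|\cX|+1$ equations, so some optimum has at most $|\cX|+1$ positive weights. The same argument applied to B gives $V$. Finally, $\cR^*$ is closed because the admissible channels of bounded size form a compact set.

\emph{Part (i), achievability.} Let $I\subseteq\cX$ and $I'\subseteq\cY$ be independent sets. Then $f$ is constant on $(I\times I')\cap S$. Indeed, take two points $(x,y),(x',y')$ of this set. If $(x,y')$ or $(x',y)$ lies in $S$, independence makes both values equal to the value at that point. If neither does, unequal values would contradict regularity.

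Let $U$ be admissible for $X$ and let $\delta>0$. By the covering lemma \cite[Ch.~3]{EK}, for large $n$ there are at most $2^{n(I(X;U)+\delta)}$ codewords such that $X^n$ is jointly robustly typical with one of them with probability at least $1-\delta$. The typicality parameter can be taken below $\delta$. Let $c_A(x^n)=u^n$ be such a codeword if one exists, and otherwise any sequence with $p(u_i|x_i)>0$ for all $i$. In both cases $x_i$ lies in the independent set $\{x:p(u_i|x)>0\}$.

Write $K_A=U^n=c_A(X^n)$. Then $H(K_A)\le n(I(X;U)+O(\delta))+1$. For uniform $J$, the chain $U_J-X_J-Y_J$ holds, and the law of $(X_J,U_J)$ is within $O(\delta)$ of $p_{XU}$. So $H(Z^n|K_A)/n\le H(Z_J|U_J)$, and the right side tends to $H(Z|U)$ as $\delta\to0$.

Construct $K_B$ from $V$ in the same way. At each position the relay now knows independent sets $I\ni x_i$ and $I'\ni y_i$. Let the $i$th symbol of $K$ be the value of $f$ on $(I\times I')\cap S$, or a fixed value if this set is empty. It equals $f(x_i,y_i)$ whenever $(x_i,y_i)\in S$. In particular $K=Z^n$ almost surely, and Lemma~\ref{lem:hash} gives \eqref{eq:region}.

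\emph{Parts (ii) and (iii).} A support with nested rows has no crossing. If both graphs are complete, then $(f,S)$ is regular and every admissible $U$ determines $X$. Hence $I(X;U)=H(X)$ and $H(Z|U)=H(Z|X)$, and similarly for $V$.

\emph{Part (iv).} By symmetry, assume that a crossing $(x,y),(x',y')$ has $x,x'$ non-adjacent. Give each of its points mass $(1-\delta)/2$, and spread the remaining mass $\delta$ uniformly over $S$. Take $n=1$. Let $c_A$ merge $x$ and $x'$ and keep all other symbols distinct, and let $c_B$ be the identity. Put $K=*$ when the input lies in $\{x,x'\}\times\{y,y'\}$, and $K=(K_A,K_B)$ otherwise.

If $K=*$ and the input lies in $S$, it is one of the two points of the crossing, and each node knows which. Otherwise each node knows an independent set that contains the other's symbol. By Lemma~\ref{lem:hash}, there are achievable triples with $R_A+R_C\to0$ as $\delta\to0$. But every triple in $\cR^*$ has $R_A+R_C\ge I(Z;U)+H(Z|U)=H(Z)$, and $H(Z)\to1$. \hfill\IEEEQED

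\begin{example}\label{ex:and}
Let $X,Y$ be independent uniform bits and let $f=xy$. By part (iii), the region is $R_A,R_B\ge1$, $R_C\ge1/2$. The modified rook's graph of \cite{RD15} is a path on three vertices together with an isolated vertex, and its graph entropy is $\frac34h_2(\frac13)>0.68$. So this graph entropy is not a lower bound on $R_C$, contrary to \cite[Theorem 1(iii)]{RD15}.
\end{example}

\begin{example}
Let $X=(X',X'')$ be a pair of independent uniform bits. Obtain $Y=(Y',Y'')$ by flipping each bit independently with probability $\theta\in(0,\frac12)$, and let $Z=X'\oplus Y''$. An admissible $U$ determines $X'$, so $I(X;U)=2-H(X''|U)$ and $H(Z|U)=H(Y''|U)$. Mrs.\ Gerber's lemma \cite[Ch.~2]{EK}, which is tight for binary symmetric test channels, gives the region
\[
R_A,R_B\ge1,\qquad R_C\ge h_2\Bigl(\theta*h_2^{-1}\bigl([2-\min\{R_A,R_B\}]^+\bigr)\Bigr),
\]
where $*$ is binary convolution. Thus the broadcast rate is reduced by describing bits on which $f$ does not depend.
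\end{example}

\subsection{Proof of Theorem~\ref{thm:uncomp}}

A \emph{test} consists of a finite alphabet $\Sigma$, a finite set $W$ of nonempty words that includes all one-letter words, and a family $\cD$ of subsets of $W$. An \emph{action} is a family $(\sigma_s)_{s\in\Sigma}$ of permutations of some $[n]$. For $w=s_1\cdots s_\ell$, put $\sigma_w=\sigma_{s_\ell}\circ\dots\circ\sigma_{s_1}$. A point $i$ \emph{passes} if $\{w\in W:\sigma_w(i)=i\}\in\cD$. The \emph{value} of the test is the supremum, over all actions, of the fraction of points that pass.

\begin{fact}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite{BCV}}]\label{fact}
From a Turing machine one can compute a test with the following properties. If the machine halts, there is an action in which every point passes. If it does not halt, the value is less than one.
\end{fact}

In \cite{BCLV} a test is a distribution on finitely many such conditions, and the words lie in a free group. To obtain the form above, impose all conditions of positive probability at once, drop the empty word, and add the one-letter words without constraining them. Replace each $s^{-1}$ by a new letter $\bar s$, and require $s\bar s$ to fix the point. If a fraction $1-\delta$ of the points pass, then $\sigma_{\bar s}=\sigma_s^{-1}$ on a fraction $1-\delta$, so the original test is passed with probability $1-O(\delta)$.

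We go from tests to relay instances through an intermediate problem.

\begin{definition}
A \emph{labeling problem} has a finite source pair $(\bar X,\bar Y)$ with a rational law, finite label sets $\cA$ and $\cB$, a nonempty set of \emph{allowed} labels for each source symbol, and a rational function $\cost\ge0$ on $\cA\times\cB$. A \emph{strategy} maps $\bar X^n$ to $\alpha^n$ and $\bar Y^n$ to $\beta^n$, with $\alpha_i$ allowed for $\bar X_i$ and $\beta_i$ allowed for $\bar Y_i$. It \emph{meets the target} $(\rho,\gamma)$ if, for i.i.d.\ source pairs,
\[
H(\alpha^n)\le n\rho,\qquad H(\beta^n)\le n\rho,\qquad \sum_i\EE\cost(\alpha_i,\beta_i)\le n\gamma .
\]
It is \emph{$d$-local} if each $(\alpha_i,\beta_i)$ depends on a fixed set of at most $d$ positions, including $i$. The target is \emph{approachable} if $(\rho+\delta,\gamma+\delta)$ can be met for every $\delta>0$.
\end{definition}

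\begin{lemma}\label{lem:embed}
From a labeling problem, a rational target and integers $d,t\ge1$, one can compute an instance, with region $\cR_t$, and a rational triple $r_t$ such that:
\begin{enumerate}[(a)]
\item if a $d$-local strategy meets the target, then $r_t\in\cR_t$ for all $t$;
\item if $r_t\in\cR_t$ for all $t$, then the target is approachable.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Construction.} Scale the cost and $\gamma$ so that the cost is integral, and let $\kappa$ be its maximum. Choose $k>\kappa$, an integer $m$, and $k$-element sets $I_a,J_b\subseteq[m]$ for $a\in\cA$, $b\in\cB$, such that the $I_a$ are disjoint, the $J_b$ are disjoint, and
\[
|I_a\cap J_b|=\kappa-\cost(a,b).
\]
To do so, give each pair $(a,b)$ its own common elements, and fill up every set with new elements.

Put $N=2^t$. A \emph{key} is an element $e\in[N]^m$. Two keys are \emph{far} if the set of coordinates where they differ is contained in no $I_a$ and in no $J_b$. The \emph{ordinary} symbols of $\cX$ and $\cY$ are the pairs $(\bar x,e)$ and $(\bar y,e)$. A \emph{box with label $a$} consists of all $(\bar x,e)$ such that $a$ is allowed for $\bar x$ and $e$ has prescribed values outside $I_a$. Boxes in $\cY$ use the sets $J_b$. The support $S$ has three kinds of points:
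\begin{itemize}
\item All ordinary pairs with equal keys. Here $f=0$.
\item All ordinary pairs with far keys. Here $f=1$.
\item For any two ordinary $x,x'$ that lie in no common box, we add to $\cY$ a new symbol $y$, with $(x,y),(x',y)\in S$, $f(x,y)=0$ and $f(x',y)=1$. New symbols of $\cX$ are added symmetrically.
\end{itemize}
Set $f=0$ outside $S$. Two keys in a box are never far, so every box is independent.

Conversely, suppose that an independent set contains at least two different keys. Then its ordinary symbols lie in one box, whose label is unique. Indeed, any two of them share a box, so two different keys differ within a unique $I_a$. If $e,e'$ differed within $I_a$ and $e,e''$ within $I_{a'}$ with $a'\ne a$, then $e',e''$ would differ in both sets, which is impossible. So one label serves all pairs.

Let $E$ be a uniform key, $O$ a uniform point of $S$, and $F$ a Bernoulli$(\zeta)$ variable, independent of each other and of $(\bar X,\bar Y)$. Put $(X,Y)=((\bar X,E),(\bar Y,E))$ if $F=0$, and $(X,Y)=O$ if $F=1$. The rational number $\zeta\in(0,t^{-2}]$ is chosen in the proof of (a). Define
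\[
r_t=\bigl((m-k)t+\rho+\tfrac1t,\ \ (m-k)t+\rho+\tfrac1t,\ \ (k-\kappa+\gamma)t+|\cA|+|\cB|+2\bigr).
\]

\emph{Proof of (a).} The nodes run the strategy on the first components of their symbols, reading each new symbol as a fixed source symbol. If $X_i$ is ordinary, let $U_i$ consist of $\alpha_i$ and the key of $X_i$ outside $I_{\alpha_i}$. Otherwise let $U_i=X_i$. Define $V_i$ symmetrically. These name independent sets containing $X_i$ and $Y_i$, so Lemma~\ref{lem:hash} applies with $K_A=U^n$, $K_B=V^n$ and $K=(U^n,V^n)$.

If all $F_i$ were zero, we would have $H(U^n)\le n\rho+n(m-k)t$ and
\[
H(V^n|U^n)\le n\log|\cB|+t\sum_i\EE|I_{\alpha_i}\setminus J_{\beta_i}|\le n\log|\cB|+n(k-\kappa+\gamma)t,
\]
together with the symmetric bounds. By locality, the actual $F_i$ change each $(U_i,V_i)$ with probability at most $d\zeta$. Using \eqref{eq:fano}, compute $\zeta$ so small that $H(U^n)$, $H(V^n)$ and $H(U^n,V^n)$ each change by at most $n/t$. This choice does not depend on the strategy, and it gives $r_t\in\cR_t$.

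\emph{Proof of (b).} Take a zero-error scheme whose rates exceed those of $r_t$ by at most $1/t$. Put $\Gamma=(E^n,F^n,O^n)$. By Lemma~\ref{lem:proj}, the set $\Pi^A_i(M_A)$ contains at most $N^k$ keys. Call it \emph{large} if it contains more than $N^{k-1}$ keys. Let $\nu_A$ be the probability, averaged over $i$, that $F_i=0$ and this set is not large. Define $\nu_B$ similarly. When $F_i=0$, the set contains the key $E_i$. So $H(E^n|M_A,F^n)\le nt(k-\nu_A+\zeta m)$, and
\[
H(M_A)\ge I(M_A;E^n|F^n)+H(M_A|\Gamma)\ge nt(m-k+\nu_A-\zeta m)+H(M_A|\Gamma).
\]
As $t\to\infty$, this gives $\nu_A\to0$ and $H(M_A|\Gamma)\le n(\rho+o(1))$.

If $F_i=0$ and $\Pi^A_i(M_A)$ is large, let $\alpha_i$ be the label of its box; this label is allowed for $\bar X_i$. Otherwise let $\alpha_i$ be the first label allowed for $\bar X_i$. Then
\[
H(\alpha^n|\Gamma)\le H(M_A|\Gamma)+n(\nu_A+\zeta)\log|\cA|\le n(\rho+o(1)).
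\]
Define $\beta^n$ symmetrically, and let $\bar c$ be the expected cost per position.

Let $\mathcal E_i$ be the set of keys of the ordinary symbols $x_i$, over all $x^n$ with $\phi_A(x^n)=M_A$ and $\psi_A(x^n,M_C)_i=0$. It is a function of $(M_A,M_C)$, and it contains $E_i$ when $F_i=0$. Suppose that $F_i=0$ and both projections are large, with labels $a,b$. Every $e\in\mathcal E_i$ agrees with $E_i$ outside $I_a$. By largeness, $\Pi^B_i(M_B)$ contains a key $e'$ that differs from $E_i$ somewhere in $J_b\setminus I_a$, and $e'$ agrees with $E_i$ outside $J_b$. If $e$ differed from $E_i$ in $I_a\setminus J_b$, then $e$ and $e'$ would be far. The input sequences behind $e$ and $e'$ together produce the same messages $M_A,M_B,M_C$, so A would output $0$ where $f=1$. Hence $|\mathcal E_i|\le N^{|I_a\cap J_b|}$. It follows that
\[
H(M_A,M_C)\ge I(E^n;M_A,M_C|F^n)\ge nt\bigl(m-\kappa+\bar c-m(\zeta+\nu_A+\nu_B)\bigr).
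\]
The left side is at most $n((m-\kappa+\gamma)t+O(1))$, so $\bar c\le\gamma+o(1)$.

The variable $\Gamma$ is independent of $(\bar X^n,\bar Y^n)$, and each of its values defines a strategy. Concatenate these strategies in proportion to their rational probabilities. The result meets $(\rho+o(1),\gamma+o(1))$.
\end{IEEEproof}

We need two more tools. The first is an erasure version of the theorem of Friedgut, Kalai and Naor \cite{FKN}. Let $P_0,\dots,P_m$ be independent finite random variables. A random set $J$, independent of them, contains $0$ and contains each $j\ge1$ independently with probability $\eta\in(0,\frac12]$. An observer's \emph{view} consists of $J$, the variables $(P_j)_{j\notin J}$, and independent randomness. Let $T$ be a function of $(P_0,\dots,P_m)$. Let $\hat T$ be a function of the view that either guesses $T$ or equals a special symbol $\bot$. Put
\[
a=\Pr(\hat T=\bot)/\eta,\qquad b=\Pr(\hat T\notin\{T,\bot\})/\eta,
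\]
and let $g$ be a $\{\pm1\}$-valued function of $T$.

\begin{lemma}\label{lem:erase}
\begin{enumerate}[(i)]
\item $T$ differs from its most likely value with probability at most $2(a+b)$. Also $\Var g\le a+4b$.
\item Along any sequence of such systems with $\eta\to0$, $\Var g\to1$, $a\to1$ and $b\to0$, there are indices $j\ge1$ and maps $\varphi$ with $\Pr(T\ne\varphi(P_j))\to0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
A real or vector-valued function $F$ of $(P_0,\dots,P_m)$ has an orthogonal Efron--Stein decomposition $F=\sum_LF_L$ over the sets $L\subseteq\{0,\dots,m\}$ \cite[Ch.~8]{OD}. It satisfies
\begin{equation}\label{eq:es}
\EE[\Var(F|\text{view})\mid J]=\sum_{L\cap J\ne\emptyset}\|F_L\|^2 .
\end{equation}
The probability that $L$ meets $J$ is $\eta$ for $L=\{j\}$ with $j\ge1$. It is at least $3\eta/2$ for every other nonempty $L$.

Let $F$ be the indicator vector of $T$. Then
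\[
\eta\bigl(1-\max_x\Pr(T=x)\bigr)\le\eta\Var F\le\EE\Var(F|\text{view})\le2\Pr(\hat T\ne T),
\]
which is the first claim.

For $j\ge1$ put $v_j=\|g_{\{j\}}\|^2$, and let $v=\sum_{j\ge1}v_j\le1$. Let $V$, $V_1$ and $V_2$ be the conditional variances, given the view, of $g$, of $\sum_{j\ge1}g_{\{j\}}$, and of their difference. Then $V\le1$, $V_1=\sum_{j\in J\setminus\{0\}}v_j$ and $V_1\le2V+2V_2$. Comparing $g$ with its guessed value gives $\EE[V;\hat T\ne\bot]\le4b\eta$. By \eqref{eq:es}, $\EE V_2\ge\frac32\eta(\Var g-v)$, and so
\[
\eta\Var g+\tfrac13\EE V_2\le\eta v+\EE V_2=\EE V\le(a+4b)\eta .
\]
This completes (i).

Under the assumptions of (ii), these inequalities give $\EE V_2=o(\eta)$ and $v\to1$. Hence $\EE[V_1;\hat T\ne\bot]=o(\eta)$, and therefore $\EE[V_1;\hat T=\bot]=(1-o(1))\eta$. Also $\EE V_1^2\le\eta\max_jv_j+\eta^2$. The Cauchy--Schwarz inequality yields $1-o(1)\le a(\max_jv_j+\eta)$. So some $j$ has $v_j\to1$.

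For this $j$, \eqref{eq:es} gives
\[
\eta v_j\le\EE[V;j\in J]\le\Pr(\hat T=\bot,\ j\in J)+4b\eta .
\]
Since $a\to1$ and $b\to0$, we get $\Pr(\hat T\ne T\mid j\notin J)=o(\eta)$. Now condition on $j\notin J$ and on the value of $P_j$, apply the first claim of (i), and average over $P_j$.
\end{IEEEproof}

For a random vector $Q\in\mathcal Q^m$, a \emph{pattern} is an event that prescribes the values of one or two coordinates.

\begin{lemma}\label{lem:pattern}
Suppose that a random variable $V$ determines a list of patterns, with each coordinate involved in at most $r$ of them. Then the expected length of the list is at most
\[
c_0\bigl(m\log|\mathcal Q|-H(Q|V)+\EE[\text{number of listed patterns that occur}]\bigr),
\]
where $c_0$ depends only on $r$ and $|\mathcal Q|$.
\end{lemma}
\begin{IEEEproof}
Condition on $V$. Greedily select at least a fraction $1/(2r)$ of the patterns, on disjoint sets of coordinates. The divergences from uniform of the marginals on these sets sum to at most the divergence of $Q$ from uniform. Each pattern has uniform probability at least $\theta=|\mathcal Q|^{-2}$. So either its probability is at least $\theta/2$, or by Pinsker's inequality its divergence is at least $\theta^2/2$. Sum over the selected patterns and average over $V$.
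\end{IEEEproof}

The main step is to build a labeling problem whose good strategies must permute the positions of the block according to an action that passes a given test.

\begin{lemma}\label{lem:test}
From a test with $\cD\ne\emptyset$ and an integer $q\ge1$, one can compute a labeling problem, a rational target and an integer $d$ such that:
\begin{enumerate}[(a)]
\item if every point of some action passes, then for every $q$ a $d$-local strategy meets the target;
\item if the target is approachable for every $q$, then the test has value one.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{States.} A \emph{wire} is a triple $(w,c,j)$ with $w\in W$, $c\in[3]$ and $1\le j\le|w|$. Its \emph{type} is the $j$th letter of $w$. Assign distinct odd primes $p_{w,c,j}$ to the wires, and put
\[
\GG=\mathbb Z_2\times\prod_{(w,c,j)}\mathbb Z_{p_{w,c,j}},\qquad \rho_0=|\Sigma|\log|\GG| .
\]
Fix a letter $*\in\Sigma$. A \emph{state} $\omega$ consists of bits $\xi_s,\xi'_s$ for $s\in\Sigma$, a \emph{claim} $C=(D,\chi)\in\cD\times[3]^W$, and a bit $z_{w,c,j}$ for each wire. With the convention $z_{w,c,0}=\xi_*\mathbf 1[c=\chi_w]$, a state must satisfy
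\begin{equation}\label{eq:state}
z_{w,c,|w|}=z_{w,c,0}\ \text{ for all $c$ if } w\in D,\qquad z_{w,\chi_w,|w|}=0\ \text{ if } w\notin D .
\end{equation}
The state defines elements $\IN_s(\omega),\OUT_s(\omega)\in\GG$. Their $\mathbb Z_2$ components are $\xi'_s$ and $\xi_s$. On a wire $(w,c,j)$ of type $s$, their components are $z_{w,c,j}$ and $z_{w,c,j-1}$. Their other components are zero.

\emph{Sources and labels.} Put $\epsilon=1/(8q|\Sigma|)$ and $\eta=\epsilon^2$. At each position we draw, all independently, uniform bits $(\xi_s)_{s\in\Sigma}$, uniform \emph{pads} $(P_s)_{s\in\Sigma}$ in $\GG$, and a \emph{mode} for each node. The mode is \emph{long} with probability $\epsilon$ and \emph{short} otherwise. Each node sees the bits and its own mode. Node A sees the pads. Node B sees them after each is independently replaced by $\bot$ with probability $\eta$.

A long label is a triple $(\omega,P,T)$ with $P,T\in(\GG\cup\{\bot\})^\Sigma$. It is allowed in long mode if its bits $\xi_s$ and its pads are those that the node sees. Node A may not use $\bot$. Reading $\bot$ as $0$, we give a long label two \emph{summaries},
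\[
\lambda_A=(P+\IN(\omega),\ T+\OUT(\omega)),\qquad \lambda_B=(C,P,T).
\]
In short mode, the allowed labels of A are the possible values of $\lambda_A$, and those of B are the possible values of $\lambda_B$. The label sets $\cA,\cB$ do not depend on $q$.

\emph{Cost and target.} Two short labels cost $0$. A short and a long label cost $1/(1-\epsilon)$ if the short one differs from the corresponding summary of the long one, and $0$ otherwise. Long labels $(\omega,P,T)$ of A and $(\hat\omega,\hat P,\hat T)$ of B \emph{conflict} if $\omega\ne\hat\omega$, or if $\hat T_s\notin\{T_s,\bot\}$ for some $s$. Their cost is
\[
\frac1\eta\Bigl(\frac{\mathbf 1[\text{conflict}]}{\epsilon}+\frac{|\{s:\hat T_s=\bot\}|}{|\Sigma|}\Bigr).
\]
The expected cost per position is therefore
\begin{equation}\label{eq:cost}
\epsilon(m_A+m_B)+p_{\rm con}/\epsilon+p_\bot .
\end{equation}
Here $m_A,m_B$ are the mismatch probabilities of the short labels of A and B, $p_{\rm con}$ is the conflict probability, and $p_\bot$ is the expected fraction of $\bot$ in $\hat T$. Each is conditioned on the relevant pair of modes and averaged over positions. The target has $\gamma=\eta(1+4|\Sigma|\epsilon)$ and a rational $\rho$ with
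\[
0\le\rho-\rho_0-h_2(2\epsilon)-2\epsilon\log(|\cA||\cB|)\le\epsilon .
\]
Put $d=1+2|\Sigma|+\sum_{w\in W}|w|$.

A \emph{port} is a pair $u=(i,s)\in[n]\times\Sigma$. From now on $\xi,P,T,\IN,\OUT$ denote vectors indexed by all ports, and $C$ denotes the sequence of all claims.

\emph{Proof of (a).} Let every point of an action on $[n]$ pass, and use block length $n$. Let $D(i)$ be the set of words in $W$ that fix $i$. Let $\chi_w$ be a proper $3$-coloring of the cycles of $\sigma_w$, with fixed points colored arbitrarily. Define the remaining bits of the states by
\[
\xi'_{\sigma_s(i),s}=\xi_{i,s},\qquad z_{w,c,j}(\sigma_{s_j}(i))=z_{w,c,j-1}(i)\quad\text{for } w=s_1\cdots s_\ell .
\]
Then $z_{w,c,|w|}(\sigma_w(i))=z_{w,c,0}(i)$, so \eqref{eq:state} holds. Also $\OUT_{i,s}=\IN_{\sigma_s(i),s}$. Both nodes can compute these states. Each node sets $T_{i,s}$ equal to the pad, or the $\bot$, that it sees at the port $(\sigma_s(i),s)$. It outputs the resulting long label or its summary, according to its mode. This strategy is $d$-local.

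We have $p_{\rm con}=0$, $p_\bot=\eta$ and $m_A,m_B\le2|\Sigma|\eta$, so the cost is at most $\gamma$. Consider the two sequences of summaries of A's long labels. The sequence $\lambda_B^n$ is a function of $P$. In $\lambda_A^n$, the vector $T+\OUT$ is a fixed rearrangement of $P+\IN$. So both have entropy at most $n\rho_0$. Each actual label differs from the corresponding summary with probability at most $\epsilon+2|\Sigma|\eta\le2\epsilon$. By \eqref{eq:fano}, the target is met.

\emph{Proof of (b).} For each $q$, take a strategy that meets $(\rho+\eta\epsilon,\gamma+\eta\epsilon)$. Below, $o(1)$ refers to $q\to\infty$ with the test fixed, and $o(n)$ means $n\cdot o(1)$. By \eqref{eq:cost},
\begin{equation}\label{eq:small}
m_A,m_B=o(1),\qquad p_{\rm con}=o(\eta),\qquad p_\bot\le(1+o(1))\eta .
\end{equation}
Let $(\omega_i,P_i,T_i)$ be the $i$th label that A would output if its $i$th mode were set to long and its other inputs were unchanged. Define $(\hat\omega_i,\hat P_i,\hat T_i)$ for B, and the would-be short labels of both nodes, in the same way. The modes at $i$ are independent of all other inputs. So \eqref{eq:small} describes these would-be labels without any conditioning.

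With average probability $1-o(1)$, both actual labels are short, each matches the summary of the other node's long label, and the two long labels coincide. By \eqref{eq:fano}, the summaries of A's long labels satisfy
\begin{equation}\label{eq:tight}
H(\lambda_A^n)\le n\rho_0+o(n),\qquad H(\lambda_B^n)\le n\rho_0+o(n).
\end{equation}
We will modify these long labels three times, each time at $o(n)$ positions in expectation. By \eqref{eq:fano}, each modification preserves \eqref{eq:tight}.

\emph{Step 1: the states depend only on $\xi$.} For fixed $\xi$, we are in the setting of Lemma~\ref{lem:erase}, with A's modes as $P_0$ and B's modes as the observer's randomness. Apply part (i) to $\omega_i$ and its guess $\hat\omega_i$. On average, $\omega_i$ differs from its most likely value given $\xi$ with probability at most $2p_{\rm con}/\eta=o(1)$. Replace $\omega_i$ by that value.

Now $C$, $\IN$ and $\OUT$ are functions of $\xi$. Each of $P$ and $P+\IN$ is uniform and independent of $\xi$. Hence \eqref{eq:tight} gives $I(\xi;\lambda_A^n)=o(n)$ and $I(\xi;\lambda_B^n)=o(n)$. Let $\tau$ be the vector of $\mathbb Z_2$ components of $T$. Then $\lambda_A^n$ determines $\tau+\xi$, and $\lambda_B^n$ determines $\tau$. Therefore
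\begin{equation}\label{eq:tau}
H(\tau|\xi)=H(\tau+\xi|\xi)\ge H(\tau+\xi)-o(n)\ge H(\xi|\tau)-o(n)\ge n|\Sigma|-o(n).
\end{equation}

\emph{Step 2: $T$ reads the pads through a permutation.} For fixed $\xi$ and a port $u$, apply Lemma~\ref{lem:erase} to $T_u$, $\hat T_u$ and $g=(-1)^{\tau_u}$. The quantities $1-\Var g$, $b$ and $a+4b-\Var g$ are nonnegative. By \eqref{eq:small} and \eqref{eq:tau}, their averages over $(\xi,u)$ are $o(1)$. By Markov's inequality they are uniformly $o(1)$ outside a fraction $o(1)$ of the pairs $(\xi,u)$. Part (ii) of the lemma therefore lets us replace $T$ so that
\[
T_u=\varphi_u(P_{\pi(u)})\quad\text{for every port } u,
\]
where the port $\pi(u)$ and the map $\varphi_u:\GG\to\GG$ depend only on $\xi$. Since \eqref{eq:tight} is preserved, so is \eqref{eq:tau}.

Suppose that $\pi(u)=\pi(u')$ with $u\ne u'$. Given $\xi$, the pair $(\tau_u,\tau_{u'})$ is a function of one uniform element of $\GG$. As $4$ does not divide $|\GG|$, this pair is not uniform, and its entropy is at most $2-c_1$ for a constant $c_1>0$. If the image of $\pi$ misses $r$ ports, there are at least $r/2$ disjoint pairs of this kind. By \eqref{eq:tau}, $\EE r=o(n)$. Changing $\pi$ at $r$ ports, we may assume that $\pi$ is a permutation of the ports for every $\xi$.

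\emph{Step 3: a second run with the same maps.} For a vector $p$ of pads, put
\[
\Phi_\xi(p)_u=\varphi_u(p_{\pi(u)}),\qquad \Psi_\xi(p)=\Phi_\xi(p-\IN)+\OUT .
\]
Then $\lambda_B^n=(C,P,\Phi_\xi(P))$ and $\lambda_A^n=(P',\Psi_\xi(P'))$, where $P'=P+\IN$. The pairs $(\xi,P')$ and $(\xi,P)$ have the same law. So by \eqref{eq:tight}, the variable
\[
\Omega=(P,\,C,\,\Phi_\xi(P),\,\Psi_\xi(P))
\]
satisfies $I(\xi;\Omega)\le H(\Omega|P)=o(n)$. Let $\tilde\xi$ be a conditionally independent copy of $\xi$ given $\Omega$, and mark its functions with a tilde. Almost surely,
\begin{equation}\label{eq:same}
\tilde C=C,\qquad \Phi_{\tilde\xi}(P)=\Phi_\xi(P),\qquad \Psi_{\tilde\xi}(P)=\Psi_\xi(P).
\end{equation}
Conditional independence also gives
\begin{equation}\label{eq:copy}
I(\xi;\tilde\xi)\le I(\xi;\Omega)=o(n),\qquad I(P;\xi,\tilde\xi)\le I(\Omega;\xi,\tilde\xi)\le2I(\xi;\Omega)=o(n).
\end{equation}

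Call a port $u$ \emph{stable} if $\Phi_\xi(p)_u=\Phi_{\tilde\xi}(p)_u$ and $\Psi_\xi(p)_u=\Psi_{\tilde\xi}(p)_u$ for all $p$. For each unstable port, list values of the pads at $\pi(u)$ and $\tilde\pi(u)$ that violate one of these equalities. Each pad is involved in at most two patterns, and by \eqref{eq:same} no pattern occurs. Apply Lemma~\ref{lem:pattern} with $Q=P$ and $V=(\xi,\tilde\xi)$. By \eqref{eq:copy}, the expected number of unstable ports is $o(n)$.

For a stable port $u$, put $\Delta=\OUT_u-\widetilde{\OUT}_u$ and $\Delta'=\IN_{\tilde\pi(u)}-\widetilde{\IN}_{\tilde\pi(u)}$. The two equalities give
\[
\tilde\varphi_u(x+\Delta')=\tilde\varphi_u(x)+\Delta\quad\text{for all } x\in\GG .
\]
Iterating, we see that the order of $\Delta$ divides the order of $\Delta'$. The primes are distinct, so for every wire
\begin{equation}\label{eq:flow}
\Delta_{w,c,j}\ne0\ \Longrightarrow\ \Delta'_{w,c,j}\ne0 .
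\end{equation}
Thus a disagreement between the two runs travels along its wire from $u$ to $\tilde\pi(u)$.

\emph{Step 4: the action.} Put $\delta_i=\xi_{i,*}\oplus\tilde\xi_{i,*}$. By \eqref{eq:copy}, $H(\delta^n|\tilde\xi)\ge n-o(n)$. We use Lemma~\ref{lem:pattern} twice more, with $Q=\delta^n$ and $V=\tilde\xi$.

Call a port $(i,s)$ \emph{stray} if $\tilde\pi(i,s)=(i',s')$ with $s'\ne s$. Suppose that $\delta_i=1$ for such a port. On the wire $(s,\chi_s(i),1)$, the vector $\OUT_{i,s}$ differs between the runs, while $\IN_{i',s'}$ is zero in both. By \eqref{eq:flow}, the port is unstable. List the pattern $\{\delta_i=1\}$ for each stray port. The lemma shows that there are $o(n)$ stray ports in expectation.

Choose permutations $\sigma_s$ of $[n]$, depending only on $\tilde\xi$, with $\tilde\pi(i,s)=(\sigma_s(i),s)$ for all ports that are not stray. For $w=s_1\cdots s_\ell\in W$ and $i\in[n]$, put $i_0=i$, $i_j=\sigma_{s_j}(i_{j-1})$ and $i'=i_\ell$. Call $(w,i)$ \emph{broken} if some port $(i_{j-1},s_j)$ is stray or unstable. For a given $w$, each port is used by at most $\ell$ starting points. So there are $o(n)$ broken pairs in expectation.

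Let $c=\chi_w(i)$. If $\delta_i=1$, then $z_{w,c,0}(i)$ differs between the runs. If also $(w,i)$ is not broken, then $\ell$ applications of \eqref{eq:flow} show that $z_{w,c,\ell}(i')$ differs between the runs.

The word $w$ fixes $i'$ exactly when $i=i'$. So the claim at $i'$, which is the same in both runs, can be wrong about $w$ in two ways.
\begin{itemize}
\item We have $w\notin D(i')$ but $i=i'$. By \eqref{eq:state}, $z_{w,c,\ell}(i')=0$ in both runs. List the pattern $\{\delta_i=1\}$.
\item We have $w\in D(i')$ but $i\ne i'$. By \eqref{eq:state}, $z_{w,c,\ell}(i')$ is the same in both runs whenever $\delta_{i'}=0$. List the pattern $\{\delta_i=1,\ \delta_{i'}=0\}$.
\end{itemize}
This list is determined by $\tilde\xi$, and each coordinate is involved in at most $2|W|$ patterns. A listed pattern can occur only if its pair $(w,i)$ is broken. By Lemma~\ref{lem:pattern}, there are $o(n)$ wrong claims in expectation. A point whose claim is right about every word passes, because $D(i')\in\cD$. Hence some value of $\tilde\xi$ gives an action in which a fraction $1-o(1)$ of the points pass.
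\end{IEEEproof}

We can now prove the three parts of Theorem~\ref{thm:uncomp}.

\emph{Part (i).} Suppose that such an algorithm exists. Given a Turing machine, compute the test of Fact~\ref{fact}. If $\cD=\emptyset$, the machine does not halt, and we stop. Otherwise, for all $q,t\ge1$, compute the instance and the triple given by Lemmas~\ref{lem:test} and~\ref{lem:embed}. Run the algorithm on all of them in parallel, and stop when one run stops.

If the machine halts, parts (a) of the two lemmas put every triple in its region, so we never stop. If it does not halt, Lemma~\ref{lem:test}(b) gives a $q$ whose target is not approachable. Lemma~\ref{lem:embed}(b) then gives a $t$ with $r_t\notin\cR_t$, so we stop. The non-halting machines would thus be recursively enumerable, which is false.

\emph{Part (ii).} The region is closed, so $r$ lies outside it exactly when the distance is positive. Successively finer approximations would detect this, contrary to (i).

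\emph{Part (iii).} The condition of a formula can be written as $\Theta(r,p)\le0$. Here $p$ is the conditional law of the auxiliaries, and $\Theta$ is built from the linear expressions by maxima and minima. The variable $p$ ranges over a product of simplices, on which $\Theta$ has a computable modulus of continuity. So a grid search computes $\min_p\Theta(r,p)$ to any precision. This minimum is positive exactly when $r$ lies outside the region that the formula describes. Again this contradicts (i). \hfill\IEEEQED

\section{Conclusion}\label{sec:con}

The zero-error region of the bidirectional relay is given by \eqref{eq:region} for every function of sources with full support. Regularity is the exact condition for this formula to hold for all distributions on a given support. For arbitrary supports and unrestricted inputs, no algorithm approximates the region or produces a finite-letter formula for it. This does not prevent the solution of particular non-regular instances, and the pentagon example of \cite{RD15} remains open. We have not addressed restricted inputs on incomplete supports, or protocols with several rounds.

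\begin{thebibliography}{99}
\bibitem{RD15} J. Ravi and B. K. Dey, ``Zero-error function computation through a bidirectional relay,'' in \emph{Proc. IEEE Information Theory Workshop}, 2015; arXiv:1411.6835.
\bibitem{Wit} H. S. Witsenhausen, ``The zero-error side information problem and chromatic numbers,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, 1976.
\bibitem{AO} N. Alon and A. Orlitsky, ``Source coding and graph entropies,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{KTRR} P. Koulgi, E. Tuncel, S. L. Regunathan and K. Rose, ``On zero-error coding of correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{Sha} O. Shayevitz, ``Distributed computing and the graph entropy region,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{RD19} J. Ravi and B. K. Dey, ``Function computation through a bidirectional relay,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 2, pp. 902--916, 2019. Numbering as in arXiv:1609.07923.
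\bibitem{Wyn} A. D. Wyner, ``On source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{AK} R. Ahlswede and J. K\"orner, ``Source coding with side information and a converse for degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{BCLV} L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.
\bibitem{BCV} L. Bowen, M. Chapman and T. Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
\bibitem{Li} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{Wyd} R. Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{Fei} U. Feige, ``On the success probability of the two provers in one-round proof systems,'' in \emph{Proc. Structure in Complexity Theory Conference}, 1991.
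\bibitem{WKA} A. B. Wagner, B. G. Kelly and Y. Altu\u{g}, ``Distributed rate-distortion with common components,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{FKN} E. Friedgut, G. Kalai and A. Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol. 29, 2002.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}

\end{document}
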